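\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{definition}[theorem]{\bf Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad \hfill$\Box$\vspace{2ex}}

\def\bR{\mathbb{R}}
\def\bN{\mathbb{N}}
\def\bZ{\mathbb{Z}}
\def\cN{{\cal N}}
\def\cP{{\cal P}}
\def\cR{{\cal R}}
\def\one{{\bf 1}}
\def\ii{{\rm i}}

\begin{document}

\title{\bf The Sharp Convergence Threshold of Deep Convolutional Neural Networks with Max Pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deep convolutional neural networks with max pooling over sliding windows of length $m$ and with an activation function of Lipschitz constant $L$. By a theorem of Xu and Zhang, such networks converge uniformly as the depth grows if their parameters converge and $L\sqrt m$ times the limiting spectral norm is less than one. For every activation function and every $m$, we determine the smallest constant that can replace $L\sqrt m$, up to an additive error of $12L$. Its leading term depends on the range of slopes of the activation function. The constant is $\frac12\sqrt m+\frac1{2\pi}\log m+O(1)$ for ReLU and only $\frac2\pi\log m+O(1)$ for the identity. The constant $L\sqrt m$ is exactly optimal if and only if $m=2$ or the slopes approach both $L$ and $-L$. The lower bounds come from networks with one fixed mask and one fixed bias vector whose outputs alternate between two values.
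\end{abstract}

\section{Introduction}

Convolution, max pooling and a nonlinear activation are the basic operations of many deep learning models. Each is simple, but their repeated composition is hard to analyze. A first question about such a composition is whether it approaches a limit function as more layers are added, and how large the weights may be before it fails to do so.

Xu and Zhang studied this question for ReLU networks in \cite{XZ1} and for ReLU convolutional neural networks (CNNs) in \cite{XZ2}. Huang, Xu and Zhang \cite[Theorem 4.3]{HXZ} treated CNNs with pooling and contractive activation functions under a bound on the $\ell_1$-norm of the masks. The general theory of Xu and Zhang \cite{XZ} covers all Lipschitz continuous activation functions and variable widths. Max pooling over sliding windows of length $m$ has the Lipschitz constant $m^{1/p}$ in $\ell_p$, and this leads to the sufficient condition $Lm^{1/p}\lim_n\|W_n\|_p<1$ on the weight matrices \cite[Theorems 3.4 and 4.5]{XZ}. That paper ends by leaving CNNs with pooling to the reader. For $p=2$ and masks converging to a mask $w$ with the Fourier transform $\hat w$, its method gives the condition
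\begin{equation}\label{old}
L\sqrt m\,\|\hat w\|_\infty<1 .
\end{equation}
The square root of the window size is also the factor used for sliding max pooling in recent robustness certificates \cite{Lebe}. Finer Lipschitz estimates for a given network use the Fourier transforms of its filters \cite{Zou} or the slopes of its activation function \cite{CP,Fazlyab,Pauli}; the pooling windows in \cite{Pauli} do not overlap. We know of no earlier work that lowers the factor in \eqref{old} or proves that CNNs require it.

This paper determines how far \eqref{old} can be improved. Let $\kappa$ be the smallest constant that can replace $L\sqrt m$. Let $[\alpha,\beta]$ be the smallest closed interval containing the difference quotients of the activation function, and put $c:=|\alpha+\beta|/2$ and $d:=(\beta-\alpha)/2$. We prove for all $m\ge2$ that
\begin{equation}\label{Phi}
\Phi-8L\le\kappa\le\Phi+12L,\qquad \Phi:=d\sqrt m+\frac{2c}{\pi}\log\frac{m}{1+d\sqrt m/L}.
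\end{equation}
Thus max pooling by itself costs only a logarithmic factor per layer, and the square root arises from its interaction with varying slopes. For ReLU, ELU, SELU, the sigmoid and the hyperbolic tangent, the masks may be asymptotically twice as large as \eqref{old} allows, and no larger. We also prove that $\kappa=L\sqrt m$ exactly when $m=2$ or $\alpha=-\beta$.

The upper bounds cannot be seen in the $\ell_2$-norm of a single layer. We use the fact that the position of a sliding maximum moves monotonically, together with a norm weighted in frequency. Weights of this kind are a standard tool of robust control \cite{Doyle}, and our decomposition into step sequences is modeled on the atomic space $U^2$ of Koch and Tataru (see \cite{HHK}). For the lower bounds, one convolution must refocus almost all of the energy that pooling has spread out. We achieve this on a finite group, by a weighted variant of tensor product constructions of bent functions \cite{Rothaus}, and then transplant the solution to the integers.

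The paper has seven sections. Section 2 fixes the setting, and section 3 reduces uniform convergence to a linear estimate. Section 4 contains the upper bounds. In section 5 we develop a method of constructing divergent networks, which is used in section 6 to prove the main theorem. Section 7 treats the one-sided masks and increasing widths of \cite[Section 7]{XZ}, as well as the other $\ell_p$-norms.

\section{Convolutional Neural Networks with Max Pooling}

In this section, we introduce the networks and the constant to be determined.

Sequences are real and indexed by $\bZ$. A vector in $\bR^l$ is identified with a sequence supported in $\bN_l:=\{1,\dots,l\}$, and $\bN_\infty:=\bN$. We write $\delta_k$ for the unit sequence at $k$ and $\one_J$ for the indicator of a set $J$. A {\it mask} is a finitely supported sequence $w$. We set $\hat w(\theta):=\sum_kw_ke^{-\ii k\theta}$, so that $\|\hat w\|_\infty$ is the norm of $x\mapsto w*x$ on $\ell_2$. Integrals in $\theta$ are taken over one period, with total mass one.

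Fix $m\ge2$, which is $\mu+1$ in the notation of \cite{XZ}. The {\it window} of $i$ is $\{i,\dots,i+m-1\}$, and the max pooling is
$$
(\cP y)_i:=\max\{y_i,\dots,y_{i+m-1}\}.
$$
Let $\sigma:\bR\to\bR$ be nonconstant and Lipschitz continuous, acting componentwise. Given masks $w^{(n)}$, widths $l_n$ and biases $b_n$ supported in $J_n:=\bN_{l_n}$, we define
\begin{equation}\label{layer}
F_n(x):=\one_{J_n}\,\sigma\big(\cP(w^{(n)}*x)+b_n\big),\qquad \cN_n:=F_n\circ\cdots\circ F_1 .
\end{equation}
The inputs of $\cN_n$ lie in $\bR^{l_0}$ with $l_0<\infty$. We always assume that the masks are supported in a common finite set and converge to a mask $w$, that the biases converge in $\ell_p$ for some $p\in[1,\infty]$, and that one of the following holds:
\begin{itemize}
\item[(A)] the widths $l_n$ are finite and constant;
\item[(B)] $l_n=\infty$ for all $n\ge1$, and $\sigma(0)=0$ or $p=\infty$;
\item[(C)] the widths $l_n$ are finite and increase to infinity, and $\sigma(0)=0$.
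\end{itemize}
These cases correspond to the fixed widths, the constant padding and the zero padding of \cite{XZ}. The networks {\it converge uniformly} if $\cN_n$ converges in $\ell_p$, uniformly on each bounded subset of $\bR^{l_0}$.

\begin{definition}
The constant $\kappa=\kappa(\sigma,m)$ is the infimum of all $K>0$ such that every sequence of networks \eqref{layer} with $K\|\hat w\|_\infty<1$ converges uniformly.
\end{definition}

Let $\alpha$ and $\beta$ be the infimum and the supremum of the difference quotients of $\sigma$. Changing the signs of $\sigma$, of the masks and of the input only changes the sign of $\cN_n$. Hence we assume from now on that $\alpha+\beta\ge0$, so that
$$
c=\frac{\alpha+\beta}2,\qquad d=\frac{\beta-\alpha}2,\qquad L=\beta=c+d .
$$
We shall also use
$$
h_0:=1+\frac{d\sqrt m}{L},\qquad E_j(\theta):=\sum_{r=0}^{j-1}e^{-\ii r\theta},\qquad \lambda_m:=\frac1m\sum_{k=0}^{m-1}\frac1{\sin\frac{(2k+1)\pi}{2m}} .
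$$
The number $\lambda_m$ is the classical Lebesgue constant of interpolation at the $m$-th roots of unity.

\section{A Framework for Uniform Convergence}

The purpose of this section is to replace the nonlinear layers by a family of linear operators.

A {\it slope matrix} is a diagonal matrix $D$ with diagonal entries $D_i\in[\alpha,\beta]$. A {\it selection} is an operator $(Sy)_i=y_{\tau(i)}$, where $\tau:\bZ\to\bZ$ is nondecreasing and $\tau(i)$ lies in the window of $i$.

\begin{lemma}\label{linear}
For bounded sequences $y,y',b$, there are a slope matrix $D$ and selections $S_t$, $t\in[0,1]$, each row of which is piecewise constant in $t$, such that
$$
\sigma(\cP y+b)-\sigma(\cP y'+b)=D\int_0^1S_t(y-y')\,dt .
$$
\end{lemma}
\begin{proof}
Let $\tau_t(i)$ be the leftmost maximizer of $y^t:=y'+t(y-y')$ in the window of $i$. Suppose that $i<i'$ and $\tau_t(i')<\tau_t(i)$. Then both maximizers lie in both windows, so they have the same value, contrary to the choice of $\tau_t(i)$. Hence $\tau_t$ is nondecreasing. The function $t\mapsto(\cP y^t)_i$ is a maximum of $m$ affine functions, and its derivative is $(y-y')_{\tau_t(i)}$ except at finitely many points. We integrate it and let $D$ consist of the corresponding difference quotients of $\sigma$.
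\end{proof}

Since the layers act locally, the norm in which contraction is verified need not be related to the norm in which the networks converge.

\begin{proposition}\label{criterion}
Let $\|\cdot\|_*$ be a norm on the finitely supported sequences that is equivalent to some $\ell_q$-norm, and let $0<\rho<1$. Suppose that for all large $n$,
\begin{equation}\label{contract}
\|\one_JDS(w^{(n)}*v)\|_*\le\rho\|v\|_*
\end{equation}
for all intervals $J$, slope matrices $D$, selections $S$ and finitely supported $v$. Then the networks \eqref{layer} converge uniformly.
\end{proposition}
\begin{proof}
Let \eqref{contract} hold for $n>n_0$. By Lemma \ref{linear}, $F_n(x)-F_n(x')=B_n(x-x')$, where the matrix $B_n$ depends on $x,x'$ and has uniformly bounded bandwidth. For finitely supported $v$, the sequence $B_nv$ is a finite convex combination of sequences of the form in \eqref{contract}, so $\|B_nv\|_*\le\rho\|v\|_*$. Applying a product of $k$ such matrices to the unit sequences, we see that its entries are $O(\rho^k)$. It has $O(k)$ nonzero diagonals. Hence a composition of $k$ consecutive layers beyond the $n_0$-th has a Lipschitz constant at most $C_k:=C(k+1)\rho^k$ in $\ell_p$.

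The same holds for the iterates of the layer $F$ formed with the limiting mask, bias and width. Let $X:=\ell_p$, except that $X$ is the space of sequences tending to zero in case (C) with $p=\infty$. Then $F$ maps $X$ into itself, and $F_n\to F$ pointwise on $X$. An iterate of $F$ is a contraction, so $F$ has a fixed point $x^*\in X$. Telescoping gives
$$
\|\cN_n(x)-x^*\|_p\le C_{n-n_0}\|\cN_{n_0}(x)-x^*\|_p+\sum_{k=n_0+1}^nC_{n-k}\|F_k(x^*)-x^*\|_p .
$$
Since $\sum_kC_k<\infty$, the right-hand side tends to zero uniformly on bounded sets.
\end{proof}

For a positive, even and continuous periodic function $\psi$, we put $\|y\|_\psi^2:=\int|\hat y|^2/\psi$. This norm is equivalent to the $\ell_2$-norm, and $\|w*y\|_\psi\le\|\hat w\|_\infty\|y\|_\psi$. Proposition \ref{criterion} therefore gives
\begin{equation}\label{scaling}
\kappa\le\sup\big\{\|\one_JDSy\|_\psi:\ J,\ D,\ S,\ \|y\|_\psi\le1\big\}.
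\end{equation}
A selection uses each entry at most $m$ times, so the choice $\psi=1$ recovers $\kappa\le L\sqrt m$.

\section{Uniform Convergence of Networks with Max Pooling}

In this section, we obtain upper bounds for $\kappa$ by choosing the weight in \eqref{scaling}.

Let $\omega\ge1$. We call $u$ an {\it $\omega$-step sequence} if $\bZ$ can be partitioned into intervals of at most $\omega m$ points such that $u$ is constant on each of them and the squares of these constants, one for each interval, sum to at most one. The first lemma shows that it suffices to estimate such sequences.

\begin{lemma}\label{synthesis}
Let $\psi=\sum_{j=1}^m\gamma_j|E_j|^2$ with $\gamma_j\ge0$ and $\gamma_1>0$. Suppose that $\|Du\|_\psi^2\le\omega\Gamma$ for all $\omega\ge1$, all $\omega$-step sequences $u$ and all slope matrices $D$. Then
$$
\kappa^2\le\Gamma\sum_{j=1}^mj\omega_j\gamma_j,\qquad\mbox{where}\quad\omega_j:=1+\frac{j-1}m .
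$$
\end{lemma}
\begin{proof}
We omit the indices with $\gamma_j=0$. Given $y\in\ell_2$, define $z_j\in\ell_2$ by $\hat z_j:=\gamma_j\overline{E_j}\,\hat y/\psi$. Then
$$
y=\sum_j\one_{[0,j)}*z_j,\qquad\sum_j\|z_j\|_2^2/\gamma_j=\|y\|_\psi^2 .
$$
Let $z_{j,e}$ be the restriction of $z_j$ to the residue class $e$ modulo $j$. The sequence $\one_{[0,j)}*z_{j,e}$ is constant on consecutive intervals of $j$ points, and its values are the entries of $z_j$ in that class. Under the map $\tau$ of a selection, the preimage of such an interval is an interval of at most $j+m-1=\omega_jm$ points. Thus $\one_JS(\one_{[0,j)}*z_{j,e})$ is $\|z_{j,e}\|_2$ times an $\omega_j$-step sequence. Two applications of the Cauchy--Schwarz inequality yield
$$
\|\one_JDSy\|_\psi\le\sum_{j,e}\sqrt{\omega_j\Gamma}\,\|z_{j,e}\|_2\le\sum_j\sqrt{j\omega_j\Gamma}\,\|z_j\|_2\le\Big(\Gamma\sum_jj\omega_j\gamma_j\Big)^{1/2}\|y\|_\psi ,
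$$
and \eqref{scaling} applies.
\end{proof}

We now choose the weight. Write $s:=|\sin(\theta/2)|$, so that $|E_j|=|\sin(j\theta/2)|/s\le j$. The Fourier series of $s$ can be written as
\begin{equation}\label{series}
s=\sum_{j\ge1}a_j\sin^2\frac{j\theta}2,\qquad a_j:=\frac8{\pi(4j^2-1)}\le\frac1{j^2}.
\end{equation}
Let $h:=\lfloor h_0\rfloor$, so that $1\le h\le m$. We set $\Lambda:=\sum_{j=h}^mja_j$ and $\psi:=\psi_0+\psi_1+\psi_2+\psi_3$, where
\begin{equation}\label{psi}
\psi_0:=L+d\sqrt m,\quad\psi_1:=\frac Lh|E_h|^2,\quad\psi_2:=c\sum_{j=h}^ma_j|E_j|^2,\quad\psi_3:=\frac L{m^2}\sum_{j=1}^m|E_j|^2 .
\end{equation}

\begin{lemma}\label{analysis}
For this weight, the hypothesis of Lemma \ref{synthesis} holds with $\Gamma:=d\sqrt m+c\Lambda+14L$.
\end{lemma}
\begin{proof}
Let $u$ be an $\omega$-step sequence. For $j\ge0$, let $X_j$ be the set of $i$ for which $i$ and $i-j$ lie in different intervals of the partition. Each interval contains at most $j$ points of $X_j$ and at most $j$ points of $X_j-j$. Hence
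\begin{equation}\label{steps}
\|u\|_2^2\le\omega m,\qquad\sum_{i\in X_j}(u_i^2+u_{i-j}^2)\le2j,\qquad\int\sin^2\frac{j\theta}2\,|\hat u|^2=\frac14\sum_i(u_i-u_{i-j})^2\le j .
\end{equation}
Let $g_1,g_2,g_3$ be the parts of the series \eqref{series} with $j<h$, $h\le j\le m$ and $j>m$. Define
$$
z_i:=\frac1h\sum_{j=0}^{h-1}(D_iu_i-cu_{i-j}),\qquad\xi_0:=\hat z,\qquad\xi_\nu:=c\,\frac{E_h}h\,\frac{g_\nu}s\,\hat u,\quad\nu=1,2,3 .
$$
Then $\widehat{Du}=\sum_{\nu=0}^3\xi_\nu$. The Cauchy--Schwarz inequality gives $\|Du\|_\psi^2\le\sum_\nu\int|\xi_\nu|^2/\psi_\nu$, where the term $\nu=2$ is absent if $c=0$. We estimate the four terms.

For $i\notin X_j$ we have $|D_iu_i-cu_{i-j}|\le d|u_i|$. By \eqref{steps}, it follows that $\sum_i(D_iu_i-cu_{i-j})^2\le d^2\omega m+4L^2j$. By convexity, $\|z\|_2^2\le d^2\omega m+2L^2h$. Since $\psi_0\ge\max\{d\sqrt m,Lh\}$,
$$
\int|\xi_0|^2/\psi_0\le\omega d\sqrt m+2L .
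$$
Next, $g_1/s\le\sum_{j<h}j^{-1}|\sin(j\theta/2)|$. Minkowski's inequality and \eqref{steps} give
$$
\int|\xi_1|^2/\psi_1\le\frac Lh\Big(\sum_{1\le j<h}j^{-1/2}\Big)^2\le4L .
$$
Since $\psi_2=cg_2/s^2$ and $|E_h|\le h$, we also have
$$
\int|\xi_2|^2/\psi_2\le c\int g_2|\hat u|^2\le c\Lambda .
$$

For the last term, we claim that
\begin{equation}\label{fejer}
\sum_{j=1}^m|E_j|^2\ge\frac{m^3}8\min\{1,(ms)^{-2}\}.
\end{equation}
If $|\theta|\le\pi/m$, then $|E_j|\ge2j/\pi$, and the sum is at least $4m^3/(3\pi^2)\ge m^3/8$. If $\pi/m<|\theta|\le\pi$, then $s>1/m$, and
$$
\sum_{j=1}^m\sin^2\frac{j\theta}2=\frac{2m+1}4-\frac{\sin((2m+1)\theta/2)}{4\sin(\theta/2)}\ge\frac m4 .
$$
This proves \eqref{fejer}. As $g_3\le\min\{s,1/m\}$, we obtain $(g_3/s)^2\le8\psi_3/(Lm)$, and so
$$
\int|\xi_3|^2/\psi_3\le\frac{8L}m\|u\|_2^2\le8L\omega .
$$
Adding the four estimates completes the proof.
\end{proof}

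The two lemmas lead to the upper bound in \eqref{Phi}.

\begin{theorem}\label{upper}
It holds that $\kappa\le\Phi+12L$. That is, the networks \eqref{layer} converge uniformly whenever $(\Phi+12L)\|\hat w\|_\infty<1$.
\end{theorem}
\begin{proof}
We have $\omega_1=1$, $\omega_j\le2$ and $j(j-1)a_j\le1$. Hence the four functions in \eqref{psi} contribute at most $L+d\sqrt m$, $2L$, $c\Lambda+L$ and $2L$ to $\sum_jj\omega_j\gamma_j$. By Lemmas \ref{synthesis} and \ref{analysis},
$$
\kappa\le\sqrt{(d\sqrt m+c\Lambda+14L)(d\sqrt m+c\Lambda+6L)}\le d\sqrt m+c\Lambda+10L .
$$
Finally, $h\ge h_0/2$ implies that
$$
\Lambda=\frac2\pi\sum_{j=h}^m\Big(\frac1j+\frac1{j(4j^2-1)}\Big)\le\frac2\pi\Big(\log\frac mh+\frac32\Big)\le\frac2\pi\log\frac m{h_0}+2 ,
$$
which gives the result.
\end{proof}

For short windows, the error term in Theorem \ref{upper} hides the gain. A simpler weight shows that a gain is already present at $m=3$.

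\begin{theorem}\label{strict}
If $m\ge3$ and $\alpha\ne-\beta$, then $\kappa<L\sqrt m$.
\end{theorem}
\begin{proof}
By homogeneity of \eqref{scaling}, we may take $\beta=L=1$, so that $\alpha>-1$. Let $0<\epsilon\le(1+\alpha)/8$ and $\psi:=(1+4\epsilon s^2)^{-1}$. Then $\|y\|_\psi^2=\sum_jy_j^2+\epsilon\sum_j(y_{j+1}-y_j)^2$. For a selection $S$, let $n_j\le m$ be the number of points in the interval $I_j:=\{i\in J:\tau(i)=j\}$. We have
$$
\epsilon\sum_{i,i+1\in I_j}(D_{i+1}-D_i)^2\le4\epsilon\sum_{i\in I_j}(1-D_i)^2\le\sum_{i\in I_j}(1-D_i^2).
$$
At the two ends of each $I_j$ we use $(a-b)^2\le2a^2+2b^2$. This gives
$$
\|\one_JDSy\|_\psi^2\le\sum_j(n_j+4\epsilon)y_j^2 .
$$
Call $j$ {\it full} if $n_j=m$. No two adjacent indices are full, since $n_j+n_{j+1}\le m+1$. For adjacent $j,j'$, we bound $2y_jy_{j'}$ by $y_j^2/4+4y_{j'}^2$ if $j$ is full, and by $y_j^2+y_{j'}^2$ if neither is full. Then
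$$
\|y\|_\psi^2\ge\Big(1+\frac{3\epsilon}2\Big)\sum_{j\ {\rm full}}y_j^2+(1-6\epsilon)\sum_{j\ {\rm not\ full}}y_j^2 .
$$
For small $\epsilon$, it follows from \eqref{scaling} and $m\ge3$ that
$$
\kappa^2\le\max\Big\{\frac{m+4\epsilon}{1+3\epsilon/2},\ \frac{m-1+4\epsilon}{1-6\epsilon}\Big\}<m ,
$$
as required.
\end{proof}

\section{Construction of Divergent Networks}

In this section, we reduce lower bounds for $\kappa$ to a linear equation on a finite group.

We say that a mask $w$ {\it has a cycle} if there are a finite interval $J$, a bias $b$ and $x\ne x'$ such that the layer $F:=\one_J\sigma(\cP(w*\cdot)+b)$ satisfies $F(x)=x'$ and $F(x')=x$. After a translation, $J=\bN_l$. The networks obtained by repeating $F$ then diverge at the input $x$, and therefore $\kappa\ge1/\|\hat w\|_\infty$.

For a sequence $z$, we define $\tilde z_{qm-r}:=z_q$ for $q\in\bZ$ and $0\le r<m$. Note that $qm$ is the only multiple of $m$ in the window of $qm-r$. Suppose that $x=\one_J\sigma(\phi)$ and $x'=\one_J\sigma(\phi+\tilde z)$ are distinct and that
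\begin{equation}\label{cycle}
\cP(w*x')-\cP(w*x)=-\tilde z\quad\mbox{on }J .
\end{equation}
Then $w$ has a cycle, with the bias $b:=\phi+\tilde z-\cP(w*x)$ on $J$.

For a mask $w$ and a signal $u$, we write $w^r_q:=w_{qm+r}$ and $u^r_q:=u_{qm-r}$, so that
$$
(w*u)_{qm}=\sum_{r=0}^{m-1}(w^r*u^r)_q .
$$
The next definition describes the equation that \eqref{cycle} becomes when all maxima are attained at multiples of $m$. In the rest of this section, we assume that $\alpha<\beta$.

\begin{definition}
Finitely supported sequences $(w,u,z)$ form an alternating triple if
\begin{itemize}
\item[(i)] $(w*u)_{qm}=-z_q$ for all $q\in\bZ$;
\item[(ii)] $u_i=D_i\tilde z_i$ for all $i\in\bZ$, with $D_i\in(\alpha,\beta)$;
\item[(iii)] $\sum_q(u^0_q+u^1_q)\ne0$.
\end{itemize}
\end{definition}

The positions of the maxima can be enforced by an arbitrarily small change of the mask, even when $\sigma$ is bounded. For this we use the Rudin--Shapiro bound \cite{Rudin}: for every $N$, there are signs $\varsigma_1,\dots,\varsigma_N\in\{-1,1\}$ with
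\begin{equation}\label{RS}
\Big|\sum_{n=1}^N\varsigma_ne^{\ii n\theta}\Big|\le5\sqrt N\quad\mbox{for all }\theta .
\end{equation}

\begin{lemma}\label{realize}
If $(w,u,z)$ is an alternating triple and $\epsilon>0$, then some mask $w'$ with $\|\widehat{w'}-\hat w\|_\infty\le2\epsilon$ has a cycle. If $\sigma(0)=0$, the cycle persists, with the same finitely supported bias, on every larger interval.
\end{lemma}
\begin{proof}
{\it Step 1: the slopes.} The essential infimum and supremum of $\sigma'$ are $\alpha$ and $\beta$. Hence for each $i$ there are points at which $\sigma'<D_i$ and points at which $\sigma'>D_i$. For all small $t\ne0$, the continuous function $(\sigma(\cdot+t)-\sigma(\cdot))/t$ therefore takes the value $D_i$. After multiplying $u$ and $z$ by a small number, we can choose $\phi_i$ on the support of $\tilde z$ such that $\sigma(\phi_i+\tilde z_i)-\sigma(\phi_i)=u_i$.

{\it Step 2: two background patterns.} Define a mask $a$ by $a^0:=u^1$, $a^1:=-u^0$ and $a^r:=0$ for $r\ge2$. Then $a*u$ vanishes on $m\bZ$. Let $\bar a_i:=\sum_qa_{i+qm}$. By (iii), $\bar a_0\ne\bar a_1$, while $\bar a$ vanishes on the other residue classes. Hence $\bar a$ has least period $m$. The $m$-periodic sequences with a smaller period form a finite union of subspaces, none of which contains $\bar a$. Adding a small multiple of $a$ to $w$, which preserves (i) and changes $\hat w$ by at most $\epsilon$, we may thus assume that $\bar w$ has least period $m$.

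Choose an interval $[\xi-\eta,\xi+\eta]$, $\eta>0$, in the range of $\sigma$. Let $\chi$ be a positive multiple of $(\bar w_{-i})_{i\in\bZ}$ with $|\chi_i|\le\eta$. Then $(w*\chi)_j$ is a positive multiple of $\sum_{r=0}^{m-1}\bar w_r\bar w_{r-j}$. By the Cauchy--Schwarz inequality, this periodic sequence attains its maximum exactly on $m\bZ$.

Let $I:=[-A,A]$ contain the supports of $w$, $a$ and $\tilde z$, and every window that meets the support of $w*u$ or of $a*u$. Put $I^+:=[-2A,2A]$. Since $a\ne0$, solving a triangular system and rescaling gives $\gamma>0$ and a sequence $\chi'$ supported in $I^+$ such that $|\chi'_i|\le\eta$ and $a*\chi'=\gamma\one_{m\bZ}$ on $I$.

{\it Step 3: the mask and the input.} Fix a multiple $R>4A$ of $m$. For a large $N$, take signs $\varsigma_n$ as in \eqref{RS}, indexed by $N<n\le2N$, and set
$$
w':=w+\epsilon_N\sum_{n=N+1}^{2N}\varsigma_n\,\delta_{nR}*a,\qquad\epsilon_N:=\frac{\epsilon}{5\sqrt N\|a\|_1}.
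$$
This changes $\hat w$ by at most $\epsilon$ again. Put $x_i:=\sigma(\phi_i)$ on the support of $\tilde z$, put
$$
x_{j-nR}:=\xi+\varsigma_n\chi'_j,\qquad x_{j+nR}:=\xi+\chi_j,\qquad j\in I^+,\quad N<n\le2N,
$$
and put $x_i:=\sigma(0)$ elsewhere. Then $\phi$ extends to a finitely supported sequence with $x=\sigma(\phi)$, and $x':=x+u=\sigma(\phi+\tilde z)\ne x$.

{\it Step 4: the maxima.} On $I$, both $w'*x$ and $w'*x'$ have the form
$$
\mbox{constant}+N\epsilon_N\gamma\one_{m\bZ}+O(1),
$$
with $O(1)$ independent of $N$. On $I+kR$, $N<k\le2N$, both have the form
$$
\mbox{constant}+w*\chi+O(\epsilon_N).
$$
Indeed, the term of $w'$ with index $n\ne k$ reads only entries in $I^++(k-n)R$, and these equal $\sigma(0)$ since $0<|k-n|<N$. We have $N\epsilon_N\to\infty$ and $\epsilon_N\to0$. For large $N$, both sequences therefore attain their maximum at the multiple of $m$ in every window contained in $I$ or in some $I+kR$. This includes all windows that meet the support of $w'*u$, and on the remaining windows the two sequences coincide. In either case, for $i=qm-r$,
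$$
\cP(w'*x')_i-\cP(w'*x)_i=(w'*u)_{qm}=-z_q .
$$

Restricting $x$ and $x'$ to a sufficiently large finite interval $J$ changes neither $w'*u$ nor the values examined in Step 4. Thus \eqref{cycle} holds for $w'$. If $\sigma(0)=0$, then $x$, $x'$ and $\phi+\tilde z-\cP(w'*x)$ are finitely supported, and every interval containing their supports can serve as $J$.
\end{proof}

We next obtain alternating triples from finite groups. We need a form of Fej\'er interpolation. If $A$ is a function on $\bZ_N:=\bZ/N\bZ$, then the sequence $(1-|n|/N)_+A(n)$, $n\in\bZ$, has the periodization $A$ and the Fourier transform
\begin{equation}\label{interp}
\sum_{k=0}^{N-1}\hat A\Big(\frac{2\pi k}N\Big)\frac{|E_N(\theta-2\pi k/N)|^2}{N^2}.
\end{equation}
This is a convex combination of the values of $\hat A$, and it interpolates them.

\begin{lemma}\label{transfer}
Let $G=\bZ_4^\nu$, $\nu\ge0$, and let $v,U_0,\dots,U_{m-1}$ be real functions on $G$ such that $v$ has no zeros and all values of $U_r/v$ lie in $(\alpha,\beta)$. Define $U(g,qm-r):=(-1)^qU_r(g)$ on $G\times\bZ$. Suppose that $W$ is a finitely supported real function on $G\times\bZ$ with $|\hat W|\le1$ and
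$$
(W*U)(g,0)=\lambda v(g),\qquad g\in G,
$$
for some $\lambda>0$. Then for each $\epsilon>0$ there is an alternating triple with $\|\hat w\|_\infty\le1/\lambda+\epsilon$. In particular, $\kappa\ge\lambda$.
\end{lemma}
\begin{proof}
{\it Step 1: a summable solution.} Regard $U$ and $v$ as periodic functions of $n\in\bZ^\nu$. Applying \eqref{interp} in each coordinate of $G$, we replace $W$ by a finitely supported function on $\bZ^\nu\times\bZ$, keeping $|\hat W|\le1$ and the values of $W*U$. For $0<\rho<1$ and $t=(t_0,t_1)\in\bR^2$, let
$$
V(n,qm-r):=\rho^{\|n\|_1+|q|}\,U(n,qm-r),
$$
except that $t_r$ is added to $V(0,-r)$ for $r=0,1$. Set $Z(n,q):=\lambda^{-1}(W*V)(n,qm)$. Since $W$ has finite support, $\rho^{-\|n\|_1-|q|}Z(n,q)\to(-1)^qv(n)$ uniformly as $(\rho,t)\to(1,0)$. We can therefore fix $\rho$ and an open square $\Omega$ about the origin such that, for all $t\in\Omega$, the function $Z$ has no zeros and every ratio $V(n,qm-r)/Z(n,q)$ lies in $(\alpha,\beta)$. Below, $C$ denotes constants independent of $t\in\Omega$ and of a large integer $N$.

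{\it Step 2: passing to $\bZ$.} Let $R:=2N+1$, and consider the homomorphisms
$$
\pi(n,q):=q+\sum_{j=1}^\nu n_jR^j,\qquad\Pi(n,i):=i+m\sum_{j=1}^\nu n_jR^j .
$$
Then $\Pi(n,qm-r)=m\pi(n,q)-r$, and $\pi$ is injective on $B:=\{-N,\dots,N\}^{\nu+1}$. Let $\Pi_*$ denote summation over the fibers of $\Pi$. It respects convolution and does not increase the supremum of the Fourier transform. Put $w^\circ:=-\lambda^{-1}\Pi_*W$, so that $\|\widehat{w^\circ}\|_\infty\le1/\lambda$. Define
$$
z_{\pi(n,q)}:=Z(n,q),\qquad u_{m\pi(n,q)-r}:=V(n,qm-r),\qquad(n,q)\in B,
$$
with all other entries zero. Then (ii) holds. Equation (i) holds exactly for $w^\circ$, $\Pi_*V$ and $\pi_*Z$, and the parts of $V$ and $Z$ outside $B$ have $\ell_1$-norms at most $C\rho^N$. Hence the finitely supported residual $e_q:=-z_q-(w^\circ*u)_{qm}$ satisfies $\|e\|_1\le C\rho^N$.

{\it Step 3: removing the residual.} The plane curve $\theta\mapsto({\rm Re}\,\widehat{u^0},{\rm Re}\,\widehat{u^1})$ is the translate by $t$ of a curve that is independent of $t$ and has length at most $CR^{\nu+1}$. The closed $\eta$-neighborhood of such a curve has area at most $C(R^{\nu+1}\eta+\eta^2)$. Taking $\eta$ to be a small fixed multiple of $R^{-\nu-1}$, we find a nonempty open set of $t\in\Omega$ for which
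$$
|\widehat{u^0}|^2+|\widehat{u^1}|^2\ge\eta^2\quad\mbox{for all }\theta .
$$
In this set, choose $t_0$ with $u^0\ne0$. By avoiding finitely many values of $t_1$, we ensure both (iii) and that the Laurent polynomials with the coefficients $u^0$ and $u^1$ are coprime. By B\'ezout's identity, there are masks $p^0,p^1$ with $p^0*u^0+p^1*u^1=\delta_0$.

The smooth functions
$$
\widehat{g^r}:=\frac{\hat e\ \overline{\widehat{u^r}}}{|\widehat{u^0}|^2+|\widehat{u^1}|^2},\qquad r=0,1,
$$
define real sequences $g^r\in\ell_1$ with $g^0*u^0+g^1*u^1=e$ and $\|\widehat{g^r}\|_\infty\le C\rho^NR^{\nu+1}$. This bound is less than $\epsilon/2$ for large $N$. Truncating $g^0$ and $g^1$ leaves a finitely supported residual $e'$ of arbitrarily small $\ell_1$-norm, which is removed by adding $p^r*e'$ to the truncations. Thus $g^0,g^1$ may be taken finitely supported, still with $\|\widehat{g^r}\|_\infty<\epsilon/2$. Adding $g^r_q$ to $w^\circ_{qm+r}$ for $r=0,1$ gives the required mask. The last assertion follows from Lemma \ref{realize}.
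\end{proof}

\section{The Sharp Convergence Threshold}

In this section, we construct masks that match Theorem \ref{upper}. The first lemma accounts for the term $d\sqrt m$.

\begin{lemma}\label{group}
For every $k\in\bN$, there are a group $G=\bZ_4^\nu$ and real functions $v,e_1,\dots,e_k$ on $G$ such that $|e_r|=|v|>0$ everywhere, the supports of $\hat e_1,\dots,\hat e_k$ are disjoint, and $\sum_r|\hat e_r|^2=k|\hat v|^2$.
\end{lemma}
\begin{proof}
For $k=1$ we take the trivial group and $v=e_1=1$. Suppose that the functions have been found for $k$. Let $a:=\sqrt{k/(k+1)}$ and $b:=1/\sqrt{k+1}$. On $\bZ_4$, consider
$$
\xi:=(1,0,-1,0),\quad\eta:=(0,1,0,-1),\quad\zeta:=a\xi+b\eta,\quad\chi:=(1,-1,1,-1).
$$
We have $|\hat\xi|=|\hat\eta|=|\hat\zeta|$. On $\bZ_4^2$, put
$$
f_1:=\zeta\otimes1,\qquad f_2:=\zeta\otimes\chi,\qquad v_0:=a\,\xi\otimes1+b\,\eta\otimes\chi .
$$
Then $|f_1|=|f_2|=|v_0|>0$, the supports of $\hat f_1$ and $\hat f_2$ are disjoint, and $|\hat v_0|^2=a^2|\hat f_1|^2+b^2|\hat f_2|^2$. Hence the function $v\otimes v_0$, together with $e_1\otimes f_1,\dots,e_k\otimes f_1,v\otimes f_2$, has the required properties for $k+1$.
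\end{proof}

In the setting of Lemma \ref{group}, define real kernels $P_r$ and $C_r$ on $G$ by $\hat P_r:=1$ and $\hat C_r:=\sqrt k\,\hat v/\hat e_r$ on the support of $\hat e_r$, both being zero elsewhere. Then
\begin{equation}\label{focus}
|\hat C_r|=\hat P_r,\qquad\sum_r\hat P_r\le1,\qquad\sum_rC_r*e_r=\sqrt k\,v,\qquad P_r*e_r=e_r,
\end{equation}
and both $C_r$ and $P_r$ annihilate $e_{r'}$ for $r'\ne r$.

The second lemma accounts for the logarithmic term. For an integer $1\le h\le m$, let $f_j:=(h-|j|)_+/h^2$, so that $\hat f=|E_h|^2/h^2\in[0,1]$.

\begin{lemma}\label{hilbert}
There is a mask $H$ such that $\|\hat H\|_\infty\le1$, $H_j=H_{m-1-j}$ for all $j$, and $H=(\delta_0-\delta_m)*H'$ for some mask $H'$. Moreover, for each $1\le h\le m$, the numbers $\eta_r:=\sum_q(-1)^q(f*H)_{qm+r}$ satisfy
$$
|\eta_r|\le\frac1h,\qquad\Theta_h:=\sum_{r=0}^{m-1}\eta_r\ge\frac2\pi\log\frac mh-2,\qquad\Theta_1=\lambda_m .
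$$
\end{lemma}
\begin{proof}
Let $\theta_k:=(2k+1)\pi/m$, $0\le k<m$. By \eqref{interp} with $N=2m$, there is a real mask with $|\hat H|\le1$ and
$$
\hat H(\theta_k)=E_m(\theta_k)/|E_m(\theta_k)|,\qquad\hat H(2\pi k/m)=0 .
$$
These conditions are invariant under the reflection $j\mapsto m-1-j$, so averaging makes $H$ symmetric. The zeros of $\hat H$ give the factorization. We have
$$
\eta_r=\frac1m\sum_k\hat f(\theta_k)\hat H(\theta_k)e^{\ii r\theta_k}.
$$
It follows that $|\eta_r|\le\frac1m\sum_k\hat f(\theta_k)=f_0=1/h$ and that
$$
\Theta_h=\frac1m\sum_k\frac{\hat f(\theta_k)}{\sin(\theta_k/2)} .
$$
In particular, $\Theta_1=\lambda_m$. Since $\sum_jj^2f_j\le h^2/6$, we have $\hat f(\theta)\ge1-h^2\theta^2/12$. Put $X:=m/h$. Keeping only the nodes $\pm n\pi/m$ with odd $0<n<X$, we get
$$
\Theta_h\ge\sum_{n}\frac4{\pi n}\Big(1-\frac{\pi^2n^2}{12X^2}\Big)\ge\frac2\pi\log X-\frac\pi3 ,
$$
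because $\sum_n1/n\ge\frac12\log X$ and $\sum_nn\le X^2$ over these $n$.
\end{proof}

We combine the two constructions by assigning the low frequencies to $H$ and the high frequencies to the kernels $C_r$. In this way the two gains add up while the norm of the mask stays at most one.

\begin{proposition}\label{nonaffine}
If $\alpha<\beta$, then $\kappa\ge L\lambda_m$ and $\kappa\ge\Phi-8L$. If moreover $\alpha=-\beta$, then $\kappa\ge L\sqrt m$.
\end{proposition}
\begin{proof}
We apply Lemma \ref{transfer} three times. First, take $G$ trivial, $v=1$, $W=H$ and $U_r=D$ for all $r$, where $D\in(\alpha,\beta)$ is positive. Then $\lambda=D\lambda_m$, and we let $D\to\beta=L$.

Next, suppose that $\alpha=-\beta$, and let $0<d'<d=L$. Use Lemma \ref{group} with $k=m$, indexing its functions by $0\le r<m$. Take $U_r:=d'e_r$ and $W:=\sum_rC_r\otimes\delta_r$. By \eqref{focus}, $|\hat W|\le1$ and $\lambda=d'\sqrt m$. We let $d'\to d$.

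It remains to prove that $\kappa\ge\Phi-8L$. If $m<16$, then $\Phi\le4L$ and there is nothing to prove. Let $m\ge16$ and $h:=\lfloor h_0\rfloor+1$. Then $2\le h\le2+\sqrt m<m/2$. Use Lemma \ref{group} with $k:=m-2h$, indexing its functions by $\cR:=\{h,\dots,m-1-h\}$, and put $e_r:=0$ for $r\notin\cR$. For $0<d'<d$, define
$$
U_r:=cv+d'e_r,\qquad C'_r:=\frac{(h-2)C_r-h\eta_rP_r}{h-1},
$$
$$
W:=\delta_0\otimes(f*H)+\sum_{r\in\cR}C'_r\otimes(\delta_r-\delta_r*f).
$$
All values of $U_r/v$ lie in $(\alpha,\beta)$. Since $|\eta_r|\le1/h$, we have $|\widehat{C'_r}|\le\hat P_r$, and hence $|\hat W|\le\hat f+(1-\hat f)=1$.

The first term of $W$ contributes
$$
\sum_{r=0}^{m-1}\eta_rU_r=c\,\Theta_hv+d'\sum_{r\in\cR}\eta_re_r
$$
to $(W*U)(\cdot,0)$. For $r\in\cR$, the mask $\delta_r-\delta_r*f$ is supported in $\{0,\dots,m-1\}$, has sum zero, and has the entry $1-1/h$ at $r$. Also, $C'_r$ annihilates $e_{r'}$ for $r'\ne r$. So the second term contributes
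$$
d'\Big(1-\frac1h\Big)\sum_{r\in\cR}C'_r*e_r=d'\Big(1-\frac2h\Big)\sqrt k\,v-d'\sum_{r\in\cR}\eta_re_r .
$$
The sums involving $\eta_re_r$ cancel. Letting $d'\to d$, we obtain from Lemma \ref{transfer} that
$$
\kappa\ge c\,\Theta_h+d\Big(1-\frac2h\Big)\sqrt{m-2h}\ge c\,\Theta_h+d\sqrt m-\frac{2d\sqrt m}h-\frac{2dh}{\sqrt m}.
$$
Since $d\sqrt m/L<h\le2+d\sqrt m/L$, the two subtracted terms are at most $2L$ and $3L$. Since $h\le2h_0$, Lemma \ref{hilbert} gives $c\,\Theta_h\ge\frac{2c}\pi\log(m/h_0)-3L$. Thus $\kappa\ge\Phi-8L$.
\end{proof}

An affine activation function leaves no freedom in the slopes. In this case we use the symmetry of $H$ instead.

\begin{proposition}\label{affine}
If $\alpha=\beta$, then $\kappa\ge L\lambda_m\ge\Phi-2L$.
\end{proposition}
\begin{proof}
Here $\sigma(t)=Lt+\sigma(0)$ and $\Phi=\frac{2L}\pi\log m$, so the second inequality is contained in Lemma \ref{hilbert}. Fix a small $\epsilon>0$. For a large integer $T$, let $Q:=2T-1$, $J:=\bN_{Qm}$ and
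$$
w^\circ:=H+\epsilon(\delta_{-Tm}+\delta_0+\delta_{Tm}),\qquad B_{qq'}:=\sum_{r=0}^{m-1}w^\circ_{(q-q')m+r},\quad q,q'\in\bN_Q .
$$
The matrix $B$ is symmetric, because $H_j=H_{m-1-j}$. At the vector $((-1)^q)_q$, the Rayleigh quotient of the part of $B$ coming from $H$ tends to $\Theta_1=\lambda_m$ as $T\to\infty$. The other part has norm at most $3\epsilon$. For large $T$, the matrix $B$ therefore has a real eigenvector $z$ with an eigenvalue $\lambda\ge\lambda_m-4\epsilon>0$. Put $w:=-w^\circ/(L\lambda)$.

Let $x_{qm}:=-(T-|q-T|)_+$, and let $x$ vanish off $m\bZ$. The entries of $(\delta_0-\delta_m)*x$ are bounded by one, so those of $H*x$ are bounded by $\|H'\|_1$. The sequence $(\delta_{-Tm}+\delta_0+\delta_{Tm})*x$ equals $-T$ at $qm$ for $q\in\bN_Q$ and vanishes off $m\bZ$. Thus, for large $T$ and each $i\in J$, the sequence $w*x$ has a strict maximum at the multiple of $m$ in the window of $i$. If $z$ is scaled to be small, the same is true of $w*x'$, where $x':=x+L\tilde z$. Since $(w*L\tilde z)_{qm}=-(Bz)_q/\lambda=-z_q$ for $q\in\bN_Q$, equation \eqref{cycle} holds with $\phi:=\sigma^{-1}(x)$. Hence $\kappa\ge L(\lambda_m-4\epsilon)/(1+3\epsilon)$, and we let $\epsilon\to0$.
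\end{proof}

We can now state the main result of the paper.

\begin{theorem}\label{main}
Let $\sigma$ be nonconstant and Lipschitz continuous, let $m\ge2$, and let $\Phi$ be given by \eqref{Phi}. Then
$$
\max\{\Phi-8L,\ L\lambda_m\}\le\kappa(\sigma,m)\le\min\{\Phi+12L,\ L\sqrt m\}.
$$
Moreover, $\kappa(\sigma,m)=L\sqrt m$ if and only if $m=2$ or $\alpha=-\beta$. If $\sigma$ is not affine and $\sigma(0)=0$, these statements remain true when the networks are restricted to any one of the cases (A), (B), (C).
\end{theorem}
\begin{proof}
The upper bounds are Theorem \ref{upper} and \eqref{scaling} with $\psi=1$. The lower bounds are Propositions \ref{nonaffine} and \ref{affine}. Equality with $L\sqrt m$ holds for $m=2$ because $\lambda_2=\sqrt2$, and for $\alpha=-\beta$ by Proposition \ref{nonaffine}. It fails in all other cases by Theorem \ref{strict}. The cycles used in Proposition \ref{nonaffine} come from Lemma \ref{realize}, so they persist at all larger widths when $\sigma(0)=0$.
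\end{proof}

For a fixed activation function and $m\to\infty$, Theorem \ref{main} reads
$$
\kappa=\begin{cases}\dfrac{\beta-\alpha}2\sqrt m+\dfrac{|\alpha+\beta|}{2\pi}\log m+O(1),&\alpha<\beta,\\[2ex]\dfrac{2L}\pi\log m+O(1),&\alpha=\beta .\end{cases}
$$
ReLU, ELU, SELU, the sigmoid and the hyperbolic tangent all have $\alpha=0$, and hence $\kappa/L=\frac12\sqrt m+\frac1{2\pi}\log m+O(1)$. For PReLU with slopes $a$ and $1$, the leading term is $\frac12|1-a|\sqrt m$, and \eqref{Phi} describes uniformly the transition to logarithmic growth as $a\to1$. A finite section of a convolution has spectral norm at most $\|\hat w\|_\infty$, so the lower bounds also apply to conditions on the finite weight matrices, as in \cite[Theorem 4.5]{XZ}.

\section{Convolutional Neural Networks with One-Sided Masks}

The CNNs in \cite[Section 7]{XZ} have masks supported in $\{0,\dots,\tau\}$, which we call {\it one-sided}. With max pooling, their widths satisfy $l_n=l_{n-1}+\tau-m+1$. The upper bounds of section 4 cover such masks, whereas the masks of section 6 are two-sided. In this section, we give lower bounds for one-sided masks.

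Let $\kappa_+\le\kappa$ be defined as $\kappa$, but with one-sided masks only. Let $M_m$ be the least value of $\|\hat\varsigma\|_\infty$ over all signs $\varsigma_0,\dots,\varsigma_{m-1}\in\{-1,1\}$. By \eqref{RS}, $M_m\le5\sqrt m$.

\begin{theorem}\label{onesided}
If $\alpha<\beta$, then
$$
\frac{d\sqrt m}5\le\frac{dm}{M_m}\le\kappa_+\le\Phi+12L .
$$
If $\sigma(0)=0$, the lower bounds hold in each of the cases (A), (B), (C), and in particular for the increasing widths above.
\end{theorem}
\begin{proof}
Take signs attaining $M_m$. Reversing them if necessary, we assume that $\sum_r\varsigma_r\ge0$. Let $0<d'<d$. Choose $D_r\in(\alpha,\beta)$ so close to $c+d\varsigma_r$ that $A:=\sum_r\varsigma_rD_r\ge d'm$, and such that $D_0+D_1\ne0$. Put
$$
w:=-\frac1A\sum_{r=0}^{m-1}\varsigma_r\delta_r,\qquad u:=\sum_{r=0}^{m-1}D_r\delta_{-r},\qquad z:=\delta_0 .
$$
The sequence $w*u$ is supported in $(-m,m)$ and equals $-1$ at zero. Thus $(w,u,z)$ is an alternating triple with $\|\hat w\|_\infty\le M_m/(d'm)$. The mask $a$ in the proof of Lemma \ref{realize} is supported in $\{0,1\}$, so the mask $w'$ constructed there is one-sided. The theorem follows from that lemma, on letting $d'\to d$, and from Theorem \ref{upper}.
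\end{proof}

The recent preprint \cite{OpenAI} proves that $M_m=(1+o(1))\sqrt m$ as $m\to\infty$. With this result, which is used nowhere else in the paper, Theorem \ref{onesided} gives $\kappa_+=(1+o(1))\,d\sqrt m$ for every activation function that is not affine. We have not determined the second term of $\kappa_+$, nor its size for affine activation functions.

We finally turn to the factor $m^{1/q}$ that \cite{XZ} attaches to the $\ell_q$-norm. Let $\|w\|_{q\to q}$ be the norm of $x\mapsto w*x$ on $\ell_q$. For CNNs, the exponent $1/q$ is optimal when $q\ge2$, and its optimal replacement is $1-1/q$ when $q<2$.

\begin{theorem}
Let $1\le q\le\infty$ and $\vartheta:=\min\{1/q,1-1/q\}$. If $Lm^\vartheta\|w\|_{q\to q}<1$, then the networks \eqref{layer} converge uniformly. Conversely, for ReLU and every $m\ge2$, there is a one-sided mask with $m^\vartheta\|w\|_{q\to q}\le11$ that gives divergent networks in each of the cases (A), (B), (C).
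\end{theorem}
\begin{proof}
By duality and reflection, a convolution has the same norm for $q$ and for its conjugate exponent. So we may assume that $q\ge2$ and $\vartheta=1/q$. A selection has norm at most $m^{1/q}$ on $\ell_q$, and the first assertion follows from Proposition \ref{criterion}.

For the converse, take signs $\varsigma_0,\dots,\varsigma_{m-1}$ with $\|\hat\varsigma\|_\infty\le5\sqrt m$, of which $A\ge m/2$ are positive. Put
$$
w:=-\frac\varsigma A+\frac1m\delta_{3m-1},\qquad x:=2m\,\delta_1,\qquad u:=\sum_{r:\,\varsigma_r=1}\delta_{3m-r},\qquad x':=x+u .
$$
The Riesz--Thorin theorem gives
$$
\|w\|_{q\to q}\le\frac2m(5\sqrt m)^{2\vartheta}m^{1-2\vartheta}+\frac1m\le11m^{-\vartheta}.
$$
On the interval $(2m,4m)$, we have $w*x=2\delta_{3m}$, $|w*u|\le1$ and $(w*u)_{3m}=-1$. Hence $y:=\cP(w*x)$ and $y':=\cP(w*x')$ equal $2$ and $1$, respectively, on the support of $u$. Also, $y_1=y'_1$. Set $b_1:=2m-y_1$, set $b_i:=-1$ on the support of $u$, and set $b_i:=-\max\{y_i,y'_i\}$ for all other $i\in\bN$. This bias is finitely supported, and the resulting layer interchanges $x$ and $x'$ at every sufficiently large width.
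\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{CP} P. L. Combettes and J.-C. Pesquet, Lipschitz certificates for layered network structures driven by averaged activation operators, {\it SIAM J. Math. Data Sci.} {\bf 2} (2020), 529--557.

\bibitem{Doyle} J. Doyle, Analysis of feedback systems with structured uncertainties, {\it IEE Proc. D} {\bf 129} (1982), 242--250.

\bibitem{Fazlyab} M. Fazlyab, A. Robey, H. Hassani, M. Morari and G. J. Pappas, Efficient and accurate estimation of Lipschitz constants for deep neural networks, {\it Advances in Neural Information Processing Systems} {\bf 32} (2019).

\bibitem{HHK} M. Hadac, S. Herr and H. Koch, Well-posedness and scattering for the KP-II equation in a critical space, {\it Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} {\bf 26} (2009), 917--941.

\bibitem{HXZ} W. Huang, Y. Xu and H. Zhang, Convergence of deep neural networks with general activation functions and pooling, arXiv:2205.06570.

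\bibitem{Lebe} V. L\'eb\'e, Y. Prudent, C. Friedrich, T. Massena, R. Sicre and F. Mamalet, LipSSD: Lipschitz-constrained single-shot detection for adversarially robust object detection, arXiv:2607.06592.

\bibitem{OpenAI} OpenAI, Asymptotically minimal maxima of real Littlewood polynomials, preprint, September 2026, github.com/openai/math.

\bibitem{Pauli} P. Pauli, D. Gramlich and F. Allg\"ower, Lipschitz constant estimation for 1D convolutional neural networks, arXiv:2211.15253.

\bibitem{Rothaus} O. S. Rothaus, On ``bent'' functions, {\it J. Combin. Theory Ser. A} {\bf 20} (1976), 300--305.

\bibitem{Rudin} W. Rudin, Some theorems on Fourier coefficients, {\it Proc. Amer. Math. Soc.} {\bf 10} (1959), 855--859.

\bibitem{XZ1} Y. Xu and H. Zhang, Convergence of deep ReLU networks, arXiv:2107.12530.

\bibitem{XZ2} Y. Xu and H. Zhang, Convergence of deep convolutional neural networks, arXiv:2109.13542.

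\bibitem{XZ} Y. Xu and H. Zhang, Uniform convergence of deep neural networks with Lipschitz continuous activation functions and variable widths, arXiv:2306.01692.

\bibitem{Zou} D. Zou, R. Balan and M. Singh, On Lipschitz bounds of general convolutional neural networks, arXiv:1808.01415.

\end{thebibliography}
}

\end{document}
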